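# POINTWISE CONVERGENCE OF COMPOSITE HALPERN–MANN ALGORITHMS FOR ORDER-PRESERVING OR SUP-NONEXPANSIVE MAPPINGS OF $L^2$

Claude

*Autonomous unpublished manuscript*

*We study the composite Halpern–Mann algorithm for consistent split variational inequality and inclusion problems in $L^2$. Suppose that its two nonexpansive mappings both preserve order, or are both nonexpansive in the supremum norm. We prove that the iterates converge almost everywhere. This holds for a class of anchor weights that includes $(n+2)^{-s}$, $0<s<1$, with Mann parameters bounded away from zero, and for the weights $c/(n+b)$ with a constant Mann parameter $\lambda$ such that $\lambda c>1/2$. We also prove a maximal inequality in the order-preserving case and a pointwise jump inequality in the other case. These are nonlinear versions, in $L^2$, of ergodic theorems of Akcoglu and Bourgain. Neither the threshold $1/2$ nor the integrability exponent $2$ can be lowered.*

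**Keywords:** split variational inclusion, split variational inequality, Halpern iteration, pointwise ergodic theorem, jump inequality

**MSC2020:** 47H05, 47H09, 47H25, 47J25, 37A30

## 1. Introduction

All Hilbert spaces below are real. We write $\mathrm{Fix}(T)$ for the fixed point set of $T$, $P_C$ for the metric projection onto a closed convex set $C$, and $J^B_\eta=(I+\eta B)^{-1}$ for the resolvent of a maximal monotone operator $B$. The set $VI(C,f)$ consists of the points $x\in C$ with $\langle fx,y-x\rangle\ge0$ for all $y\in C$. By $L^2$ we mean $L^2(X,\mu)$ for a $\sigma$-finite measure $\mu$. Inequalities between functions hold almost everywhere (a.e.).

We use four properties of a mapping $T$, the last two only on $L^2$. It is

(a) *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$;

(b) *$k$-inverse strongly monotone* if $\langle Tx-Ty,x-y\rangle\ge k\|Tx-Ty\|^2$ for all $x,y$;

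(c) *order-preserving* if $x\le y$ implies $Tx\le Ty$;

(d) *sup-nonexpansive* if $\|Tx-Ty\|_\infty\le\|x-y\|_\infty$ whenever $x-y$ is bounded.

Censor, Gibali and Reich [1] formulated the split variational inequality problem. Split inclusions were studied by Moudafi [2] and Byrne et al. [3]. Following the composite approach of Zheng and Liou [4], Guan [5] combined the two problems: given a bounded linear operator $A:H_1\to H_2$, find $x$ with

$$x\in VI(C,f)\cap B_1^{-1}(0),\qquad Ax\in VI(Q,g)\cap B_2^{-1}(0). \tag{1}$$

With

$$S=P_C(I-\alpha_1f)J^{B_1}_{\eta_1},\qquad R=P_Q(I-\alpha_2g)J^{B_2}_{\eta_2},\qquad U=I-\beta A^*(I-R)A, \tag{2}$$

the algorithm of [5] reads

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nS\big(\gamma_nu+(1-\gamma_n)Ux_n\big). \tag{3}$$

The main theorem of [5] asserts norm convergence to the solution nearest to the anchor $u$. For $S=I$ and $\lambda_n=1$, (3) is Halpern's iteration [6, 7]. Quantitative norm results for related schemes can be found in [8].

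In obstacle problems and image recovery the unknown is a function. Norm convergence does not guarantee that the computed values $x_n(\omega)$ converge at any point $\omega$. We ask whether they converge almost everywhere, and how often they can oscillate.

To measure oscillation, let $a=(a_n)$ be a real sequence. Let $N_\varepsilon(a)$ be the supremum of those $k\ge0$ for which there are indices $m_1<n_1\le m_2<\dots\le m_k<n_k$ with $|a_{n_i}-a_{m_i}|>\varepsilon$ for all $i$. Put

$$V_r(a)=\sup_{n_0<\dots<n_k}\Big(\sum_i|a_{n_i}-a_{n_{i-1}}|^r\Big)^{1/r}.$$

For a sequence of functions, both quantities are evaluated pointwise.

The linear case of our question is classical. If $S=I$, $U$ is linear, $\lambda_n=1$, $\gamma_n=1/(n+2)$ and $x_0=u$, then

$$x_n=\frac{u+Uu+\dots+U^nu}{n+1}.$$

Burkholder [9] showed that these averages need not converge a.e. for a contraction of $L^2$, so some further hypothesis is necessary. Dunford and Schwartz [10] proved convergence for contractions of both $L^1$ and $L^\infty$. Akcoglu [11] proved it for positive contractions of $L^q$, $1<q<\infty$. For measure-preserving transformations, the work of Bourgain [12] and Jones et al. [13] gives the jump inequality

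$$\varepsilon^2\int N_\varepsilon\big((x_n)\big)\,d\mu\le M\|u\|^2 .$$

For nonlinear mappings, Krengel [14] showed that the Cesàro means of the iterates can fail to converge a.e., even if the mapping preserves order and is nonexpansive in $L^1$ and $L^\infty$. Wittmann [15, 16] obtained pointwise theorems for recursively defined averages of order-preserving mappings, under conditions in $L^1$ and $L^\infty$. For positively homogeneous mappings, the averages in [15] are Halpern iterates. These are the closest earlier results known to us.

We show that for nonexpansive mappings of $L^2$, either one of (c) and (d) suffices for a.e. convergence of (3), under the consistency and parameter conditions of Section 3. No homogeneity and no condition in $L^1$ are needed. Under (d) the jump inequality holds as well. Section 3 also contains the counterexamples, and Section 4 returns to problem (1).

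## 2. Preliminaries

We collect the tools needed for the proofs.

**Lemma 2.1.** ([17]) *Let $K$ be a nonempty closed convex subset of a Hilbert space $H$. Then $I-P_K$ is nonexpansive, and $\langle v-P_Kv,\xi-P_Kv\rangle\le0$ for all $v\in H$ and $\xi\in K$.*

The next lemma is a standard consequence of the demiclosedness principle [17], which says that $w_k\rightharpoonup w$ and $w_k-Tw_k\to0$ imply $Tw=w$ for nonexpansive $T$.

**Lemma 2.2.** *Let $T:H\to H$ be nonexpansive with a fixed point, and let $p=P_{\mathrm{Fix}(T)}u$ and $d=\|u-p\|$. Put*

$$\chi(\delta)=\sup\{\|w-p\|:\ \|w-u\|\le d,\ \|w-Tw\|\le\delta\}.$$

*Then $\chi$ is nondecreasing, $\chi\le2d$, and $\chi(\delta)\to0$ as $\delta\to0$.*

*Proof.* The first two claims are clear. Suppose $\|w_k-u\|\le d$ and $w_k-Tw_k\to0$. Every weak cluster point is a fixed point within distance $d$ of $u$, so $w_k\rightharpoonup p$. Hence $\|w_k-p\|^2\le2d^2+2\langle w_k-u,u-p\rangle\to0$. ∎

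We write $V_2(a;I)$ when the indices are restricted to an interval $I$. Part (b) below is the splitting into blocks familiar from [12, 13], and part (c) is a discrete Sobolev embedding.

**Lemma 2.3.** *Let $a=(a_n)$ be a real sequence.*

*(a) If $0<\gamma_n\le1$, $\sum\gamma_n=\infty$ and $L=\sum\big(\gamma_na_n^2+\gamma_n^{-1}(a_{n+1}-a_n)^2\big)<\infty$, then $V_2(a)^2\le4L$ and $a_n\to0$.*

*(b) If the index set is partitioned into intervals $I_j$, then*

$$V_2(a)^2\le\sum_j\Big(V_2(a;I_j)^2+4\sup_{n\in I_j}a_n^2\Big).$$

*(c) If $\vartheta>0$ and $I=\{2^j,\dots,2^{j+1}-1\}$, then, with $M_\vartheta$ depending only on $\vartheta$,*

$$V_2(a;I)^2\le M_\vartheta\sum_{n,m\in I,\ n<m}\frac{n^\vartheta(a_m-a_n)^2}{(m-n)^{2+\vartheta}}.$$

*Proof.* (a) Let $\psi(t)=t|t|$. Then $(s-t)^2\le2|\psi(s)-\psi(t)|$. With $\Delta_n=a_{n+1}-a_n$ we also have

$$|\psi(a_{n+1})-\psi(a_n)|\le2|a_n||\Delta_n|+\Delta_n^2\le\gamma_na_n^2+2\gamma_n^{-1}\Delta_n^2.$$

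This gives $V_2(a)^2\le4L$. Thus $(a_n)$ converges, and its limit is $0$ because $\sum\gamma_na_n^2<\infty=\sum\gamma_n$.

(b) Separate the increments inside one interval from those joining two intervals. Each interval takes part in at most two increments of the second kind. For these use $(s-t)^2\le2s^2+2t^2$.

(c) Let $\Sigma$ be the sum on the right. For $0\le i\le j$, obtain $a^{(i)}$ by averaging $a$ over each dyadic subinterval of $I$ of length $2^i$. Let $i\ge1$, and let $J$ be such an interval, with halves $J^-$ and $J^+$. On $J$, the sequence $a^{(i-1)}-a^{(i)}$ takes the two values $\pm\frac12(\mathrm{av}_{J^-}a-\mathrm{av}_{J^+}a)$. By (b) and Jensen's inequality,

$$V_2(a^{(i-1)}-a^{(i)};I)^2\le8\cdot4^{-i}\sum_J\sum_{n\in J^-,\,m\in J^+}(a_m-a_n)^2\le8\cdot2^{(i-j)\vartheta}\,\Sigma .$$

Since $a^{(0)}=a$ and $a^{(j)}$ is constant, it remains to take square roots and sum over $i$. ∎

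**Lemma 2.4.** *For $0<\vartheta<1$ define $\phi_n$ and $\pi_h$ by*

$$\sum_{n\ge0}\phi_nt^n=(1-t)^{-\vartheta},\qquad\sum_{h\ge1}\pi_ht^h=1-(1-t)^\vartheta .$$

*These numbers are positive, and*

$$\sum_h\pi_h=1,\qquad\phi_n\asymp(n+1)^{\vartheta-1},\qquad\pi_h\asymp h^{-1-\vartheta},\qquad\frac{\phi_{n-1}}{\phi_n}=1+\frac{1-\vartheta}{n-1+\vartheta}.$$

*If $0\le\rho_n\le L$ for all $n$, then for every $N\ge0$,*

$$\sum_{n=0}^N\sum_{h\ge1}\phi_n\pi_h(\rho_{n+h}-\rho_n)\le L .$$

*Proof.* The first assertions are standard properties of binomial coefficients. The generating functions give the renewal equation $\phi_m=\sum_{n<m}\phi_n\pi_{m-n}$ for $m\ge1$. So in the double sum $\rho_0$ has coefficient $-1$, the terms $\rho_1,\dots,\rho_N$ have coefficient $0$, and all later terms have nonnegative coefficients. The sum vanishes for constant $\rho$, so these last coefficients add up to $1$. ∎

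We shall also use the following consequence of convexity:

$$\big((1-\theta)s+t\big)^2\le(1-\theta)s^2+t^2/\theta,\qquad0<\theta\le1. \tag{4}$$

## 3. Main results

In this section $S,U:H\to H$ are arbitrary nonexpansive mappings of a Hilbert space.

**Algorithm 1** Choose $u,x_0\in H$, $\gamma_n\in(0,1)$ and $\lambda_n\in(0,1]$, and generate $(x_n)$ by (3).

We impose two conditions.

(i) The set $\Gamma=\mathrm{Fix}(S)\cap\mathrm{Fix}(U)$ is nonempty and equals $\mathrm{Fix}(US)$.

(ii) One of the following holds:

- (P1) $\inf\lambda_n>0$, the sequence $(\gamma_n)$ is nonincreasing with limit $0$, and $\sum_n\gamma_n^{-1}(\gamma_n/\gamma_{n+1}-1)^2<\infty$;
- (P2) $\lambda_n=\lambda$ is constant and $\gamma_n=c/(n+b)$, where $0<c<b$ and $\lambda c>1/2$.

For $S=I$, condition (i) only says that $U$ has a fixed point. Lemma 4.1 verifies it for problem (1). Condition (P1) covers $\gamma_n=(n+2)^{-s}$ with $0<s<1$, and (P2) covers the classical choice $\lambda_n=1$, $\gamma_n=1/(n+2)$.

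Put

$$p=P_\Gamma u,\qquad d=\|u-p\|,\qquad D=\max\{d,\|x_0-p\|\}.$$

The letter $M$ denotes constants that depend only on the sequences $(\gamma_n)$ and $(\lambda_n)$, and $M_r$ may also depend on $r$.

**Theorem 3.1.** *Let $S,U:L^2\to L^2$ be nonexpansive, let (i) and (ii) hold, and let $(x_n)$ be generated by Algorithm 1.*

*(a) If $S$ and $U$ are order-preserving, then $x_n\to p$ a.e. and*

$$\Big\|\sup_n|x_n-p|\Big\|\le MD. \tag{5}$$

*(b) If $S$ and $U$ are sup-nonexpansive, then $x_n\to p$ a.e. and, for all $\varepsilon>0$ and $r>2$,*

$$\int N_\varepsilon\big((x_n)\big)\,d\mu\le\frac{MD^2}{\varepsilon^2},\qquad\mu\big\{V_r\big((x_n)\big)>\varepsilon\big\}\le\frac{M_rD^2}{\varepsilon^2}. \tag{6}$$

The proof uses three propositions. The first two concern the stationary points of (3), and the third compares these points with the iterates.

For $t>0$ let

$$W_tx=\frac{tu+Ux}{1+t},\qquad T_t=SW_t .$$

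The mapping $T_t$ is a contraction with constant $1/(1+t)$. Denote its fixed point by $z(t)$. With $t_n=\gamma_n/(1-\gamma_n)$, recursion (3) becomes $x_{n+1}=(1-\lambda_n)x_n+\lambda_nT_{t_n}x_n$. We put $z_n=z(t_n)$.

The main idea is to follow the path $z(t)$ backwards from its limit $p$, with a friction force taken from a convex set $K$. Friction steps of this form are familiar from Moreau's work [18]. For $K=\{0\}$ the resulting inequality is the classical estimate for Browder's path [19].

**Proposition 3.1.** *Assume (i). Let $K\subset H$ be closed and convex with $0\in K$, and put $\sigma_K(v)=\sup_{\xi\in K}\langle\xi,v\rangle$. Let $0=s_0<s_1<\dots<s_N$ and $y_0=w_0=p$. Then the equations*

$$y_j=T_{s_j}y_j-P_{s_jK}(T_{s_j}y_j-y_{j-1}),\qquad w_j=W_{s_j}y_j\qquad(1\le j\le N) \tag{7}$$

*have unique solutions, and*

$$\|w_N-u\|^2+2\sum_{j=1}^N\sigma_K(y_j-y_{j-1})+\sum_{j=1}^N\frac{s_j+s_{j-1}}{s_j-s_{j-1}}\|w_j-w_{j-1}\|^2\le d^2. \tag{8}$$

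*Proof.* The first equation says that $y_j$ is a fixed point of

$$y\mapsto y_{j-1}+(I-P_{s_jK})(T_{s_j}y-y_{j-1}).$$

By Lemma 2.1 this mapping is a strict contraction, so $y_j$ exists and is unique.

Write the projection in (7) as $s_j\xi_j$ with $\xi_j\in K$, and put $\xi_0=0$. Then for $0\le j\le N$,

$$s_j\xi_j=Sw_j-y_j,\qquad s_j(w_j-u)=Uy_j-w_j. \tag{9}$$

Fix $j\ge1$, and let $\Delta y=y_j-y_{j-1}$ and $\Delta w=w_j-w_{j-1}$. Lemma 2.1 gives

$$\langle\xi_{j-1},\Delta y\rangle\le\sigma_K(\Delta y)=\langle\xi_j,\Delta y\rangle. \tag{10}$$

By (9) and nonexpansiveness,

$$\begin{aligned}
&\langle s_j\xi_j-s_{j-1}\xi_{j-1},\Delta y\rangle+\langle s_j(w_j-u)-s_{j-1}(w_{j-1}-u),\Delta w\rangle\\
&\qquad=\langle Sw_j-Sw_{j-1},\Delta y\rangle+\langle Uy_j-Uy_{j-1},\Delta w\rangle-\|\Delta y\|^2-\|\Delta w\|^2\\
&\qquad\le-(\|\Delta y\|-\|\Delta w\|)^2\le0 .
\end{aligned}$$

By (10), the first term on the left is at least $(s_j-s_{j-1})\sigma_K(\Delta y)$. The second equals

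$$\frac{s_j-s_{j-1}}2\big(\|w_j-u\|^2-\|w_{j-1}-u\|^2\big)+\frac{s_j+s_{j-1}}2\|\Delta w\|^2 .$$

Divide by $(s_j-s_{j-1})/2$ and sum over $j$. ∎

From now on $\chi$ is the function of Lemma 2.2 for $T=US$. For $K=\{0\}$ we have $y_j=z(s_j)=Sw_j$. Taking $N=1$ and $s_1=t$, we get $\|w_1-u\|\le d$ and $\|w_1-USw_1\|\le td$ from (8) and (9). This recovers Browder's theorem:

$$\|z(t)-p\|\le\chi(td)\to0\qquad(t\to0). \tag{11}$$

We now take for $K$ first a cone and then a ball of $L^\infty$. The second choice splits the path into a uniformly small part and a part of finite length in $L^1$. Pisier and Xu [20] used a decomposition of this type for martingales.

**Proposition 3.2.** *Let $H=L^2$, assume (i), and let $(\gamma_n)$ be nonincreasing with limit $0$.*

*(a) If $S$ and $U$ are order-preserving, then for every $m$,*

$$\Big\|\sup_{n\ge m}|z_n-p|\Big\|\le2\chi(2t_md)+2t_md .$$

*(b) If $S$ and $U$ are sup-nonexpansive, then for every $\varepsilon>0$,*

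$$\varepsilon^2\int N_\varepsilon\big((z_n)\big)\,d\mu\le4(1+t_0)d^2 .$$

*In both cases $z_n\to p$ a.e.*

*Proof.* (a) Let $s_1<\dots<s_N$ be finitely many of the values $t_n$, $n\ge m$. Apply Proposition 3.1 with $K=\{\xi:\xi\le0\}$. Equation (7) becomes

$$y_j=\max\{y_{j-1},T_{s_j}y_j\}=\max\{y_{j-1},Sw_j\}.$$

Thus $p=y_0\le y_1\le\dots\le y_N$ and $y_N=\max_{0\le j\le N}Sw_j$. Since $T_{s_j}$ preserves order, $y_j\ge T_{s_j}y_j\ge T_{s_j}^2y_j\ge\cdots$, and this sequence converges to $z(s_j)$. Hence

$$\max_j\,(z(s_j)-p)^+\le y_N-p. \tag{12}$$

Put $v=Uy_N$. For $0\le j\le N$ we have $w_j\le(s_ju+v)/(1+s_j)$. The right side lies pointwise between $v$ and $w_N$. Therefore $w_j\le\max\{v,w_N\}$, and

$$Sw_N\le y_N\le S(\max\{v,w_N\}).$$

By (8) and (9), $\|w_N-u\|\le d$ and $\|v-w_N\|\le s_Nd$. It follows that

$$\|y_N-Sw_N\|\le s_Nd,\qquad\|w_N-USw_N\|\le\|w_N-v\|+\|y_N-Sw_N\|\le2s_Nd .$$

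Consequently

$$\|y_N-p\|\le\|w_N-p\|+s_Nd\le\chi(2t_md)+t_md,$$

which bounds the norm of the left side of (12). The same argument with $K=\{\xi:\xi\ge0\}$ bounds the negative parts. Monotone convergence now gives the stated inequality. The functions $\sup_{n\ge m}|z_n-p|$ decrease with $m$ and their norms tend to $0$, so $z_n\to p$ a.e.

(b) Let $s_1<\dots<s_N$ be the distinct values among $t_0,\dots,t_m$. Apply Proposition 3.1 with

$$K=\{\xi\in L^2:|\xi|\le\eta\},\qquad\eta=\frac{\varepsilon}{4(1+t_0)}.$$

Here $\sigma_K(v)=\eta\|v\|_1$, so (8) gives

$$\int\sum_j|y_j-y_{j-1}|\,d\mu\le\frac{d^2}{2\eta}. \tag{13}$$

By (9), $y_j$ is the fixed point of the contraction $y\mapsto T_{s_j}y-s_j\xi_j$. This mapping leaves invariant the closed subset

$$\{y\in L^2:\|y-z(s_j)\|_\infty\le(1+s_j)\eta\},$$

because $T_{s_j}$ has Lipschitz constant $1/(1+s_j)$ in the supremum norm. Hence $|y_j-z(s_j)|\le\varepsilon/4$.

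Every jump of $(z(s_j))$ larger than $\varepsilon$ is therefore a jump of $(y_j)$ larger than $\varepsilon/2$. Since $(t_n)$ is monotone,

$$\frac\varepsilon2N_\varepsilon(z_0,\dots,z_m)\le\sum_j|y_j-y_{j-1}| .$$

Integrate, use (13), and let $m\to\infty$. This proves the inequality. In particular, at almost every point $N_{1/k}((z_n))$ is finite for all $k$, so $(z_n)$ converges a.e. By (11), its limit is $p$. ∎

The comparison with the iterates needs neither order nor the supremum norm.

**Proposition 3.3.** *Let $H=L^2$ and assume (i) and (ii). There is a nondecreasing sequence of indices $m(n)\to\infty$ such that $r_n=x_n-z_{m(n)}$ satisfies*

$$r_n\to0\ \text{ a.e.},\qquad\big\|V_2\big((r_n)\big)\big\|\le MD .$$

*Proof.* Every $T_t$ maps the closed ball with centre $p$ and radius $D$ into itself. This ball therefore contains all $x_n$ and $z_n$. On it, $\|Ux-u\|\le2D$.

*Case (P1).* Take $m(n)=n$, and put $\lambda=\inf\lambda_n$ and $\delta_n=\gamma_n/\gamma_{n+1}-1$. Since $\gamma_n\to0$, we have $\sum\delta_n=\infty$. Since $2\delta_n\le\gamma_n+\delta_n^2/\gamma_n$, also $\sum\gamma_n=\infty$. On the ball,

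$$\|T_{t_{n+1}}x-T_{t_n}x\|\le2D\delta_n\gamma_{n+1}. \tag{14}$$

Let $e_n=\|x_n-T_{t_n}x_n\|/\gamma_n$, so that $e_0\le2D/\gamma_0$. As $T_{t_n}$ has Lipschitz constant $1-\gamma_n$,

$$\|x_{n+1}-T_{t_n}x_{n+1}\|\le\big(1-\lambda_n+(1-\gamma_n)\lambda_n\big)\gamma_ne_n\le(1-\lambda\gamma_n)\gamma_ne_n .$$

With (14) this gives $e_{n+1}\le(1-\lambda\gamma_n)e_n+\delta_n(e_n+2D)$. By (4),

$$e_{n+1}^2\le(1-\lambda\gamma_n)e_n^2+\frac{2\delta_n^2}{\lambda\gamma_n}(e_n^2+4D^2).$$

The product $\prod(1+2\delta_n^2/(\lambda\gamma_n))$ converges, so $e_n\le MD$. Summing the same inequality then gives $\sum\gamma_ne_n^2\le MD^2$.

By the contraction property and (14),

$$\|r_n\|\le e_n,\qquad\|x_{n+1}-x_n\|\le\gamma_ne_n,\qquad\|z_{n+1}-z_n\|\le2D\delta_n .$$

Hence $\sum\big(\gamma_n\|r_n\|^2+\gamma_n^{-1}\|r_{n+1}-r_n\|^2\big)\le MD^2$. Apply Lemma 2.3(a) pointwise and integrate.

*Case (P2).* Put $a=\lambda c$ and $\vartheta=\frac12\min\{1,2a-1\}>0$. We first prove that

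$$\sum_{n\ge1}\sum_{h\ge1}\frac{n^\vartheta}{h^{2+\vartheta}}E_{n,h}\le MD^2,\qquad\text{where }E_{n,h}=\|x_{n+h}-x_n\|^2. \tag{15}$$

Let $v_n=Ux_n-u$ and $\rho_n=(1-\gamma_n)\|v_n\|^2\in[0,4D^2]$. The argument of $S$ in (3) is $u+(1-\gamma_n)v_n$. We use the identity

$$\|sv-s'v'\|^2=ss'\|v-v'\|^2+(s-s')\big(s\|v\|^2-s'\|v'\|^2\big).$$

Together with convexity of the squared norm and nonexpansiveness, it gives

$$E_{n+1,h}\le\big[1-\lambda+\lambda(1-\gamma_n)(1-\gamma_{n+h})\big]E_{n,h}+\lambda(\gamma_n-\gamma_{n+h})(\rho_{n+h}-\rho_n).$$

With $\ell=n+b$ and $\ell'=\ell+h$, this is

$$\ell\ell'E_{n+1,h}-\big(\ell\ell'-a(\ell+\ell')+ac\big)E_{n,h}\le ah(\rho_{n+h}-\rho_n). \tag{16}$$

Multiply (16) by $\phi_n\pi_h/h$ and sum over $0\le n\le N$ and $h\ge1$. The sums converge absolutely, since $E_{n,h}\le4D^2$ and $\sum\pi_h=1$. By Lemma 2.4, the right side is at most $4aD^2$.

On the left, for $1\le n\le N$, the coefficient of $\pi_hE_{n,h}/h$ is

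$$\begin{aligned}
&\phi_{n-1}(\ell-1)(\ell'-1)-\phi_n\big(\ell\ell'-a(\ell+\ell')+ac\big)\\
&\qquad\ge\phi_n\Big[(a-1)(\ell+\ell')+(1-\vartheta)\Big(1-\frac1\ell\Big)(\ell'-1)-ac\Big]\\
&\qquad\ge\phi_n\ell'\Big(\vartheta-\frac{2+ac}{\ell}\Big).
\end{aligned}$$

Here we used $\phi_{n-1}/\phi_n\ge1+(1-\vartheta)/\ell$ and $(a-1)(\ell+\ell')\ge(2\vartheta-1)\ell'$.

So there is an $n_0$, depending only on the parameters, such that the coefficient is at least $\vartheta n\phi_n/2$ for $n_0\le n\le N$. For $0\le n<n_0$ it is at least $-Mh$, and these terms contribute at least $-MD^2$ in total. The terms with index $N+1$ are nonnegative. Letting $N\to\infty$ and using the asymptotics in Lemma 2.4, we bound the part of (15) with $n\ge n_0$. The remaining part is bounded because $E_{n,h}\le4D^2$.

Let $I_j=\{2^j,\dots,2^{j+1}-1\}$ for $j\ge0$. By (15) and Lemma 2.3(c),

$$\sum_j\big\|V_2\big((x_n);I_j\big)\big\|^2\le MD^2. \tag{17}$$

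Next, $t_n=c/(n+b-c)$, so $(t_n+t_{n+1})/(t_n-t_{n+1})\ge n+1$. Proposition 3.1 with $K=\{0\}$ therefore gives $\sum(n+1)\|z_{n+1}-z_n\|^2\le d^2$. Also $\|x_{n+1}-z_n\|\le(1-\lambda\gamma_n)\|x_n-z_n\|$. By (4),

$$\|x_{n+1}-z_{n+1}\|^2\le(1-\lambda\gamma_n)\|x_n-z_n\|^2+\frac{\|z_{n+1}-z_n\|^2}{\lambda\gamma_n}. \tag{18}$$

Summation gives $\sum\gamma_n\|x_n-z_n\|^2\le MD^2$. Choose $n_j\in I_j$ to minimize $\|x_n-z_n\|$ over $I_j$. The sums $\sum_{n\in I_j}\gamma_n$ are bounded away from zero, so

$$\sum_j\|x_{n_j}-z_{n_j}\|^2\le MD^2. \tag{19}$$

Add the block $I_{-1}=\{0\}$, with $n_{-1}=0$. Put $m(n)=n_j$ for $n\in I_j$, and

$$G_j=|x_{n_j}-z_{n_j}|+V_2\big((x_n);I_j\big).$$

Then $|r_n|\le G_j$ for $n\in I_j$, and $V_2((r_n);I_j)\le G_j$. By (17) and (19), $\int\sum_jG_j^2\,d\mu\le MD^2$. Hence $r_n\to0$ a.e., and Lemma 2.3(b) gives $V_2((r_n))^2\le5\sum_jG_j^2$. ∎

*Proof of Theorem 3.1.* Write $x_n=z_{m(n)}+r_n$. In both cases, Propositions 3.2 and 3.3 give $x_n\to p$ a.e. Since $r_n\to0$ a.e. and $m(n)$ is nondecreasing,

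$$\sup_n|x_n-p|\le\sup_n|z_n-p|+V_2\big((r_n)\big),$$

$$N_{2\varepsilon}\big((x_n)\big)\le N_\varepsilon\big((z_n)\big)+\varepsilon^{-2}V_2\big((r_n)\big)^2 .$$

The two propositions now yield (5) and the first inequality in (6).

The second inequality follows from the first by a standard argument (see [21]). The set $\{N_\varepsilon((x_n))\ge1\}$ has measure at most $MD^2/\varepsilon^2$. Outside it,

$$V_r\big((x_n)\big)^r\le\sum_{i\ge0}(2^{-i}\varepsilon)^rN_{2^{-i-1}\varepsilon}\big((x_n)\big).$$

For $r>2$ the right side has integral at most $M_r\varepsilon^{r-2}D^2$. Chebyshev's inequality finishes the proof. ∎

We next show that the threshold in (P2) and the exponent $2$ are sharp. For linear $U$, with $S=I$, $\lambda=1$, $b=c+1$ and $x_0=u$, the iterates are Cesàro means of order $c$. In that case the threshold $1/2$ is known from work of Irmisch and Déniel (see [22]). Part (b) is a nonlinear effect, since the linear theorem [10] holds in $L^1$.

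**Theorem 3.2.** *(a) Let $\lambda_n=\lambda\in(0,1]$ and $\gamma_n=c/(n+b)$, where $0<c<b$ and $\lambda c\le1/2$. There are a probability space, a measure-preserving bijection $\tau$ and $u\in L^2$ such that (3), with $Sx=x\circ\tau$, $U=I$ and $x_0=u$, satisfies $\sup_nx_n=\infty$ a.e.*

*(b) Let the parameters satisfy (ii). There are a probability space, an order-preserving mapping $U:L^1\to L^1$ with $U0=0$ that is nonexpansive in every $L^q$ norm, $1\le q\le\infty$, and a function $u\in\bigcap_{1\le q<2}L^q$, such that (3), with $S=I$ and $x_0=u$, satisfies $\sup_nx_n=\infty$ a.e.*

*Proof.* (a) Put $a=\lambda c$. Below, $c_1,c_2,c_3$ are positive constants that depend only on the parameters.

First take the cyclic group $\{-N,\dots,N\}$, with $N$ large, the uniform probability and $\tau k=k-1$. Let

$$u_N(k)=\Big(\frac N{1+|k|}\Big)^{1/2},\qquad\text{so that }\|u_N\|^2\le M\log N .$$

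With $\theta_n=\lambda\gamma_n$ and $q_n=\lambda(1-\gamma_n)/(1-\theta_n)=\lambda+O(1/(n+1))$, the iteration is

$$x_{n+1}=(1-\theta_n)\big((1-q_n)I+q_nS\big)x_n+\theta_nSu_N .$$

Therefore

$$x_n(k)\ge\sum_{j=1}^{n-1}\theta_j\prod_{i=j+1}^{n-1}(1-\theta_i)\ \mathbb E\,u_N(k-Z_{n,j}),$$

where $Z_{n,j}-1$ is a sum of independent Bernoulli variables with parameters $q_{j+1},\dots,q_{n-1}$. The weight of the $j$-th term is at least $c_1j^{a-1}n^{-a}$.

Let $N/2\le n\le N$, $k=\lfloor\lambda n\rfloor$ and $\sqrt N\le j<N/2$. The variable $Z_{n,j}$ has mean $\lambda(n-j)+O(\log N)$ and variance at most $N/4$. By Chebyshev's inequality, $1+|k-Z_{n,j}|\le3j$ with probability at least $3/4$. Reduction modulo $2N+1$ does not increase absolute values. Since $a\le1/2$, we obtain

$$x_n(k)\ge c_2\sum_{\sqrt N\le j<N/2}\frac1j\Big(\frac Nj\Big)^{1/2-a}\ge c_3\log N .$$

The points $k$ that arise in this way form a set of measure at least $\lambda/5$.

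Now choose large $N_i$ with $\sum(\log N_i)^{-1/4}<\infty$. On the product of the corresponding systems put

$$u(\omega)=\sum_i(\log N_i)^{-3/4}u_{N_i}(\omega_i).$$

Then $u\in L^2$. By linearity and positivity, $\sup_nx_n\ge c_3(\log N_i)^{1/4}$ on an event of probability at least $\lambda/5$ that depends only on $\omega_i$. By the Borel–Cantelli lemma, almost every point lies in infinitely many of these events.

(b) We first build a finite example. Fix $h>0$ and $\kappa\in(0,1]$. On $\{0,1,\dots,N\}$, give the point $0$ mass $1/(1+N^2)$ and every other point mass $N/(1+N^2)$. Put

$$L=3h(N+1),\qquad u=L\mathbf 1_{\{0\}},\qquad s_k=h(1+1/N)^k,\qquad d_k=L-(N+1)s_k$$

for $1\le k\le N$. Then $h<s_k<3h$ and $d_k>0$. For $q<2$ we have $\|u\|_q\to0$ as $N\to\infty$.

Let $P_k$ be the $L^2$ projection onto $F_k=\{x:x(0)-x(k)\le d_k\}$. With $e=(x(0)-x(k)-d_k)^+$, it subtracts $Ne/(N+1)$ from $x(0)$ and adds $e/(N+1)$ to $x(k)$. It fixes $0$ and commutes with the addition of constants. Moreover, $P_kx-P_ky$ is a convex combination of $x-y$ and the function obtained by averaging $x-y$ over $\{0,k\}$. Hence $P_k$ is order-preserving and nonexpansive in every $L^q$.

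The function $P_ku$ equals $s_k$ at $k$, equals $L-Ns_k$ at $0$, and vanishes elsewhere. For $j<k$ we have $L-Ns_k=d_{k-1}\le d_j$. Thus $P_ku$ lies in $F_1\cap\dots\cap F_k$, and so it is the projection of $u$ onto this intersection.

We choose $\kappa_1,\dots,\kappa_N\in(0,\kappa/N]$ successively. The mapping

$$U_k=I+\sum_{j\le k}\kappa_j(P_j-I)$$

is a convex combination of projections with a common fixed point, so $\mathrm{Fix}(U_k)=F_1\cap\dots\cap F_k$. By Theorem 3.1, the iterates (3) for $U_k$ converge to $P_ku$. Some iterate therefore exceeds $h$ at the point $k$. Each iterate depends continuously on the weights. So we can take $\kappa_{k+1}$ small enough to preserve the finitely many strict inequalities obtained so far. For $U_N$ we then have $\sup_nx_n>h$ at every point, including $0$, where $x_0=L$.

For each $i\ge1$ take such an example, with $h=i$, $\kappa=2^{-i}$ and $N$ so large that its anchor $u^i$ satisfies $\|u^i\|_{2-1/i}\le2^{-i}$. Denote its weights, projections and iterates by $\kappa^i_j$, $P^i_j$ and $x^i_n$. On the product space let $P^i_j$ act in the $i$-th variable, with the other variables fixed. Put

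$$U=I+\sum_{i,j}\kappa^i_j(P^i_j-I),\qquad u(\omega)=\sum_iu^i(\omega_i).$$

The mapping $U$ is a countable convex combination, so it has the required properties. Also $u\in L^q$ for all $q<2$. We have $x^i_n\ge0$ and $\|x^i_n\|_1\le2^{-i}$. Since each $P^i_j$ commutes with the addition of functions of the other variables, induction gives

$$x_n(\omega)=\sum_ix^i_n(\omega_i).$$

Hence $\sup_nx_n>i$ a.e. for every $i$. ∎

**Remark 3.1.** *The results compare with earlier ones as follows.*

*(i) The conclusion in [5] is norm convergence. Under an additional structural hypothesis, Theorem 3.1 gives a.e. convergence, with bounds independent of the mappings and of the measure space. Its proof does not use the theorem of [5].*

*(ii) For linear $U$ and the classical parameters, Theorem 3.1(a) is the case $q=2$ of Akcoglu's theorem [11], apart from the value of the constant. Theorem 3.1(b) contains the $L^2$ jump inequality of [12, 13]. The proof uses no dilation, transference or Fourier analysis.*

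*(iii) Inequality (18) holds for every $c>0$, and its last term is summable. Together with (11), it shows that the iterates in Theorem 3.2(a) converge in norm. Thus the threshold $\lambda c=1/2$ concerns pointwise convergence only.*

## 4. Application

We return to problem (1). Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $B_i$ be maximal monotone on $H_i$. Let $f:H_1\to H_1$ and $g:H_2\to H_2$ be $k$- and $l$-inverse strongly monotone, respectively. Assume

$$0<\alpha_1\le2k,\qquad0<\alpha_2\le2l,\qquad\eta_1,\eta_2,\beta>0,\qquad\beta\|A\|^2<1. \tag{20}$$

**Lemma 4.1.** *If (1) has a solution and (20) holds, then the mappings $S$ and $U$ in (2) are nonexpansive and satisfy (i), and $\Gamma$ is the solution set of (1).*

*Proof.* We use the following standard facts [17]. The mappings $P_C(I-\alpha_1f)$ and $P_Q(I-\alpha_2g)$ are nonexpansive, with fixed point sets $VI(C,f)$ and $VI(Q,g)$. A resolvent $J$ is nonexpansive, and $\|Jx-q\|^2\le\|x-q\|^2-\|x-Jx\|^2$ for $q\in\mathrm{Fix}(J)$.

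Thus $S$ and $R$ are nonexpansive, and $I-R$ is $\frac12$-inverse strongly monotone. Expanding the square gives

$$\|Ux-Uy\|^2\le\|x-y\|^2-\beta(1-\beta\|A\|^2)\|(I-R)Ax-(I-R)Ay\|^2. \tag{21}$$

Every solution $q$ of (1) is fixed by $S$ and $U$. Conversely, let $USw=w$. Then

$$\|w-q\|\le\|Sw-q\|\le\|J^{B_1}_{\eta_1}w-q\|\le\|w-q\|,$$

so equality holds throughout. This gives $J^{B_1}_{\eta_1}w=w$ and, by (21), $RASw=ASw$. Hence $w=USw=Sw$, and $w\in VI(C,f)\cap B_1^{-1}(0)$.

Finally, $RAw=Aw$ gives $\|Aw-Aq\|\le\|J^{B_2}_{\eta_2}Aw-Aq\|$. Therefore $J^{B_2}_{\eta_2}Aw=Aw$, and $Aw\in VI(Q,g)\cap B_2^{-1}(0)$. ∎

We now verify the remaining hypotheses of Theorem 3.1 for a split convex optimization problem with obstacles and constraints on differences.

Let $\mu$ be finite. Let $\nu$ be a measure on $X\times X$ whose two marginals have sum at most $\mu$. Put $H_1=L^2(\mu)$, $H_2=L^2(\nu)$ and

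$$(Ax)(\omega,\omega')=x(\omega)-x(\omega'),\qquad\text{so that }\|A\|^2\le2 .$$

The other data are as follows.

- The nonempty sets $C$ and $Q$ are given by measurable pointwise lower and upper bounds, which may be infinite.
- We have $fx=f_0\circ x$ and $gy=g_0\circ y$, where $f_0,g_0:\mathbb R\to\mathbb R$ are nondecreasing, with Lipschitz constants $1/k$ and $1/l$.
- The operator $B_2$ acts pointwise through a maximal monotone graph in $\mathbb R$.
- We have $B_1=\partial\Phi$, where $\Phi$ is proper, lower semicontinuous, convex and unchanged by the addition of constants, and

$$\Phi(\min\{x,y\})+\Phi(\max\{x,y\})\le\Phi(x)+\Phi(y). \tag{22}$$

For example, on a bounded open subset $X$ of a Euclidean space one may take $\Phi(x)=\int((|\nabla x|-1)^+)^2$ on the Sobolev space $W^{1,2}(X)$, and $\Phi=\infty$ elsewhere. Its minimizers are the functions with $|\nabla x|\le1$.

**Theorem 4.1.** *For these data, suppose that the solution set $\Gamma$ of (1) is nonempty, that (20) and (ii) hold, and that $\beta<1/2$. Then for all $u,x_0\in L^2(\mu)$, the sequence generated by (2) and (3) converges a.e. to $P_\Gamma u$ and satisfies (6). If $\alpha_1\le k$, it also satisfies (5).*

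*Proof.* An order-preserving mapping that commutes with the addition of constants is sup-nonexpansive. Both $J=J^{B_1}_{\eta_1}$ and $U$ commute with the addition of constants. We show that they preserve order.

Let $x\le y$ and $v=(Jx-Jy)^+$. The subgradient inequalities give

$$\eta_1\Phi(Jx-v)\ge\eta_1\Phi(Jx)-\langle x-Jx,v\rangle,$$

$$\eta_1\Phi(Jy+v)\ge\eta_1\Phi(Jy)+\langle y-Jy,v\rangle .$$

Adding them and using (22), we get $0\ge\langle y-x,v\rangle+\|v\|^2$. Hence $v=0$, and $J$ preserves order.

Each factor of $R$ acts pointwise by a $1$-Lipschitz function. So for $x\le y$ and $v=y-x$,

$$(I-R)Ay-(I-R)Ax=\kappa\,Av$$

with a measurable function $0\le\kappa\le2$. For $0\le\varphi\in L^2(\mu)$ it follows that

$$\begin{aligned}
\langle Uy-Ux,\varphi\rangle&=\int v\varphi\,d\mu-\beta\int\kappa\,Av\,A\varphi\,d\nu\\
&\ge\int v\varphi\,d\mu-2\beta\int\big(v(\omega)\varphi(\omega)+v(\omega')\varphi(\omega')\big)\,d\nu\ \ge0 .
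\end{aligned}$$

Thus $U$ preserves order.

Finally, $P_C(I-\alpha_1f)$ acts pointwise by $1$-Lipschitz functions, which are nondecreasing if $\alpha_1\le k$. Hence $S$ and $U$ are sup-nonexpansive, and both preserve order if $\alpha_1\le k$. Lemma 4.1 and Theorem 3.1 now apply. ∎

## 5. Conclusions

Under (i) and (ii), the composite algorithm converges almost everywhere whenever its nonexpansive mappings of $L^2$ both preserve order or are both sup-nonexpansive. Both cases rest on the Hilbert space inequality (8), applied with different convex sets. The threshold $\lambda c>1/2$ and the exponent $2$ are sharp.

Two questions remain open here. We have not treated weights $c/(n+b)$ with varying Mann parameters, and we do not know whether order preservation alone implies the jump inequality.
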